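# Limits of bounding and maximizing influence from edge probabilities in triggering models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how well influence in a triggering model can be bounded or maximized when only the edge probabilities are known. We consider networks with $n$ vertices and $k$ seeds, in which each vertex has outgoing weight at most $\lambda\le1$ and each edge has probability at most $p$, where $p\ge1/n$. The smallest achievable worst-case ratio between an upper and a lower bound on influence is of order
$$\min\Big\{\frac1{1-\lambda},\ \sqrt n+pn,\ \frac nk\Big\}.$$
The best approximation ratio of any seed selection algorithm, even a randomized one with unlimited time, is of order
$$\min\Big\{\frac1{1-\lambda},\ pn,\ n^{1/3}+\sqrt{pn},\ \sqrt{\frac nk}\Big\},$$
and uniformly random seeds attain it. The lower bounds come from explicit models with identical edge probabilities. To show that these examples are extremal, we prove a birthday paradox that needs neither reversibility nor mixing: a Markov chain on $n$ states with transition probabilities at most $p$ repeats a state within $O(\sqrt n+pn)$ expected steps.

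## 1 Introduction

The spread of a disease or an idea through a network is often described by a triggering model, in which each vertex draws a random set of neighbors capable of infecting it [10]. Independent cascades and linear thresholds are the best-known cases. The *influence* of a seed set is the expected number of vertices that are eventually infected. Since it is #P-hard to compute [6], several authors have sought explicit bounds. The spectral bounds of Lemonnier et al. [13] and the nonbacktracking bounds of Abbe et al. [1] apply to independent cascades.

Khim, Jog, and Loh [11] gave upper and lower bounds that hold in every triggering model and depend only on the matrix $B$ of edge probabilities. They proposed selecting seeds by greedily maximizing the lower bound. For linear threshold models whose outgoing weights are at most $\lambda<1$, they showed that their bounds agree within a factor of $1/(1-\lambda)$. They left open the size of the gap in general triggering models.

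We ask how far any method of this kind can go, and answer the question up to constants for all $\lambda\le1$. The factor $1/(1-\lambda)$ is unavoidable until it reaches $\min\{\sqrt n+pn,\,n/k\}$, and beyond that point it can be replaced by this quantity. For seed selection, no algorithm that reads only $B$ has a worst-case guarantee better than that of random seeds by more than a constant factor. These limits are information-theoretic. They do not apply to a method that is also told the model, for example that it is an independent cascade.

The closest work on unknown correlations is by Chen et al. [5]. They allow any joint law of the edges and compute the smallest possible influence. They also give an example, credited to Ma, in which the optimal seeds for independent cascades lose a linear factor under that criterion. He and Kempe [9] prove computational hardness for seed selection against a given family of models. Our lower bounds cover all algorithms that see only $B$, hold within triggering models, and have matching upper bounds.

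Most of our effort goes into the birthday paradox behind these upper bounds. Kim et al. [12] bound the first repetition of a chain with uniform stationary distribution in terms of its mixing time. They also report a bound for reversible chains that needs no mixing and gives $O(\sqrt n)$ on undirected graphs. Recent work treats non-backtracking walks on undirected graphs [2, 8]. We know of no earlier bound of order $\sqrt n+pn$ for arbitrary chains. Our proof uses the second moment method for intersections, as in [12, 14], with weighted intersections as in [3]. The additional ingredients are a trace inequality that replaces reversibility and a fixed-point choice of starting measure that replaces mixing.

Section 2 fixes notation. Sections 3 and 4 treat influence bounds for triggering and linear threshold models, and Section 5 treats seed selection. Section 6 lists open questions. All proofs are in the appendices.

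## 2 Preliminaries

### 2.1 Triggering and linear threshold models

Let $|V|=n$. In a *triggering model*, each vertex $v$ independently draws a trigger set contained in $V\setminus\{v\}$. The edge $(u,v)$ is *live* if $u$ belongs to this set, and $b_{uv}$ denotes the probability of this event. Let $R_v$ be the set of vertices with a live path to $v$, including $v$ itself. The influence of $A\subseteq V$ is
$$\mathcal I(A)=\sum_v\mathbb P(A\cap R_v\ne\emptyset).$$
This function is monotone and subadditive, and $\mathcal I(A)\ge|A|$.

Many models share the same matrix $B=(b_{uv})$. We use two of them.

- If the column sums of $B$ are at most 1, the *linear threshold model* gives each vertex at most one trigger.
- If the nonzero entries of each column $v$ have a common value $\beta_v$, the *all-or-nothing model* lets $v$ take all of its in-neighbors with probability $\beta_v$, and none otherwise.

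### 2.2 Marginal bounds and algorithms

Throughout, $0\le\lambda\le1$, $1/n\le p\le1$, and $1\le k\le n$. Let $\mathcal B(n,\lambda,p)$ be the set of nonnegative $n\times n$ matrices with zero diagonal, row sums at most $\lambda$, and entries at most $p$.

A pair of *marginal bounds* consists of functions with $L(B,A)\le\mathcal I(A)\le U(B,A)$ in every triggering model with matrix $B$. Its *gap* is the supremum of $U/L$ over $B\in\mathcal B(n,\lambda,p)$ and $|A|=k$. Theorems 4 and 5 of [11] give such a pair.

A *marginal algorithm* receives $B$ and $k$ and returns a possibly random set $A$ of at most $k$ seeds. Its *ratio* is the supremum of $\mathrm{OPT}/\mathbb E\,\mathcal I(A)$ over all triggering models with $B\in\mathcal B(n,\lambda,p)$, where $\mathrm{OPT}=\max_{|A'|\le k}\mathcal I(A')$.

### 2.3 Notation

A path has no repeated vertices, and its weight is the product of the weights of its edges. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences. With $1/0=\infty$, define
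$$\psi_\lambda(N)=\min\Big\{\frac1{1-\lambda},\ \sqrt N+pN\Big\}.$$

A substochastic matrix $P$ defines a Markov chain $(X_t)$ that dies at $u$ with probability $1-\sum_vP(u,v)$. Let $\tau$ be the first time at which the chain is dead or occupies a previously visited state. Then $\mathbb E_s\tau$ is the total $P$-weight of all paths starting at $s$, including the path of length zero.

## 3 Influence bounds for triggering models

### 3.1 Upper bound

In a triggering model, the probability that a path is live equals its weight, because its edges have distinct heads. Applying a union bound, with $P=B$, gives
$$\mathcal I(A)\le\sum_{s\in A}\mathbb E_s\tau. \tag{1}$$
The following result controls the right-hand side.

**Theorem 1.** *Let $P$ be any substochastic matrix on $n$ states. Define*
$$\chi(u)=\sum_vP(u,v)^2,\qquad T=\max_s\mathbb E_s\tau,\qquad M=\max_s\mathbb E_s\sum_{t<\tau}\chi(X_t).$$
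*Then $T\le C\sqrt{n(1+M)}$.*

**Corollary 1.** *If the entries of $P$ are at most $p$, then $T\le C(\sqrt n+pn)$. If $P$ is symmetric, then $T\le C\sqrt n$. In every triggering model with $B\in\mathcal B(n,\lambda,p)$,*
$$\mathcal I(A)\le C|A|\,\psi_\lambda(n).$$

**Remark.** The symmetric case is essentially the reversible bound reported in [12]. The directed case shows that random walk on a digraph of minimum out-degree $d$ closes a cycle within $O(\sqrt n+n/d)$ expected steps. Chvátal and Szemerédi [7] proved that a cycle of length $O(n/d)$ exists. For $d\le\sqrt n$, a random walk therefore finds one of this order.

### 3.2 Lower bounds

We use two networks on $N\ge1/p$ vertices.

- The *clique* has $b_{uv}=\lambda/N$ for all $u\ne v$.
- The *layered network* has $\lfloor N/w\rfloor$ layers of width $w=\max\{2,\lceil1/p\rceil\}$. Every vertex sends an edge of weight $\lambda/w$ to every vertex of the next layer. Leftover vertices are isolated.

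Both matrices lie in $\mathcal B(N,\lambda,p)$ and support both models of Section 2.1. The connection between linear thresholds on a clique and the classical birthday problem appears in Schoenebeck et al. [15].

**Proposition 1.** *Take the clique if $pN\le8\sqrt N$, and the layered network otherwise.*

*(i) In the all-or-nothing model, $\mathcal I(A)\le5|A|$ for every $A$.*

*(ii) In the linear threshold model, for every $k\le N$, some set of $k$ seeds has influence at least $\frac1{576}\min\{N,\,k\psi_\lambda(N)\}$.*

### 3.3 Closeness of bounds

**Theorem 2.** *Let $\Gamma=\min\{1/(1-\lambda),\ \sqrt n+pn,\ n/k\}$. Every pair of marginal bounds has gap at least $c\Gamma$. The pair $L=|A|$, $U=\min\{n,\,C|A|\psi_\lambda(n)\}$ has gap at most $C\Gamma$.*

**Example.** Let $b_{uv}=1/n$ for all $u\ne v$, and take one seed. The upper bounds of [11] are of order $n$, while their triggering lower bound is below 2. By Theorem 2 and Proposition 1, the gap on this network can be reduced to order $\sqrt n$, and no further.

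## 4 Influence bounds for linear threshold models

Let $a_j$ be the total weight of paths with $j$ edges whose first vertex is their only vertex in $A$. In a linear threshold model, $\mathcal I(A)=\sum_{j\ge0}a_j$ [6]. The lower bounds of [11] for this model are the partial sums $LB_m(A)=\sum_{j\le m}a_j$. The next result determines their worst-case accuracy.

**Theorem 3.** *Let $m\ge1$.*

*(i) Over linear threshold models with $B\in\mathcal B(n,\lambda,p)$ and nonempty sets $A$, the supremum of $\mathcal I(A)/LB_m(A)$ is of order $1+\psi_\lambda(n)/(m+1)$.*

*(ii) In every linear threshold model with edge weights at most $p$, whatever its row sums,*
$$\mathcal I(A)-LB_m(A)\le n\,2^{-\lfloor(m+1)/m_0\rfloor},\qquad m_0=\lceil C(\sqrt n+pn)\rceil.$$

Thus, at $\lambda=1$, paths of length of order $\sqrt n+pn$ are necessary and sufficient for a constant-factor guarantee.

## 5 Maximizing influence

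The greedy algorithm of [11] for triggering models comes within a factor of $1-1/e$ of the maximum of its lower bound. We now compare it, and every other marginal algorithm, with the maximum of the true influence.

**Theorem 4.** *Let*
$$\Delta=\min\Big\{\frac1{1-\lambda},\ pn,\ n^{1/3}+\sqrt{pn},\ \sqrt{\frac nk}\Big\}.$$
*Every marginal algorithm has ratio at least $c\Delta$, regardless of its running time or use of randomness. Returning a uniformly random $k$-subset of $V$ has ratio at most $C\Delta$.*

Table 1 shows the resulting regimes for one seed at $\lambda=1$.

| Range of $p$ | Optimal gap | Optimal ratio |
|---|---|---|
| $[n^{-1},\,n^{-2/3}]$ | $\sqrt n$ | $pn$ |
| $[n^{-2/3},\,n^{-1/2}]$ | $\sqrt n$ | $n^{1/3}$ |
| $[n^{-1/2},\,n^{-1/3}]$ | $pn$ | $n^{1/3}$ |
| $[n^{-1/3},\,1]$ | $pn$ | $\sqrt{pn}$ |

*Table 1: Optimal orders for $k=1$ and $\lambda=1$.*

**Remark.** For symmetric $B$, Theorems 2–4 hold with $\sqrt n+pn$ replaced by $\sqrt n$, and $n^{1/3}+\sqrt{pn}$ replaced by $n^{1/3}$. The proofs are the same, using only the clique and the symmetric case of Corollary 1.

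## 6 Discussion

For outgoing weights at most 1, we have found the worst-case limits of influence bounds and seed selection based on edge probabilities alone. Three questions remain. First, Theorems 2 and 4 do not cover $\lambda>1$. Second, we have not optimized constants, and it would be interesting to know whether the classical birthday constant $\sqrt{\pi/2}$ is extremal when $p=o(n^{-1/2})$. Third, one may ask how much Theorem 4 improves when pairwise correlations within trigger sets are also known.

## Appendix A: Proof of Theorem 1

Fix $\eta=1/3000$. We first treat chains that rarely repeat a state and that visit every state with appreciable frequency. We then reduce the general case to this one.

### A.1 Chains that rarely repeat

**Lemma 1.** *Let $P$ be a substochastic matrix with spectral radius below 1, and let $G=(I-P)^{-1}$. Suppose that:*

*(a) from every starting state, the chain repeats a state with probability at most $\eta$;*

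*(b) $G\chi\le M'$ entrywise;*

*(c) some subprobability row vector $\nu_0$ satisfies $\nu_0G\ge\alpha>0$ entrywise.*

*Then $\sum_y(\nu_0G)_y\le4+(64M'+16)/\alpha$.*

*Proof.* **Step 1: The starting measure.** Let $K=G-I$. For a probability vector $\mu$, set
$$\nu=\nu_0+\mu,\qquad q=\nu G,\qquad g(x,y)=K(x,y)/q_y.$$
Then $q\ge\alpha$, and $\nu$ has mass at most 2. We write $\mathbb P_\nu=\sum_u\nu_u\mathbb P_u$, without normalizing. Define
$$Q^+(u)=\sum_yq_y\,g(u,y)^2,\qquad Q^-(u)=\sum_yq_y\,g(y,u)^2,\qquad h(u)=\sum_yG(u,y)\,g(y,y).$$
The function $\Phi=Q^++Q^-+h$ depends continuously on $\mu$. Apply Kakutani's fixed-point theorem to the map that sends $\mu$ to the set of probability vectors supported on the maximizers of $\Phi$. This gives a $\mu$ for which
$$\Lambda:=\max_u\Phi(u)=\sum_u\mu_u\Phi(u)\le\sum_u\nu_u\Phi(u). \tag{2}$$
Fix this $\mu$, and put
$$S=\operatorname{tr}K=\sum_yq_y\,g(y,y)=\sum_u\nu_uh(u).$$

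**Step 2: A trace inequality.** Let $D=\operatorname{diag}(q)$, $\tilde P=D^{1/2}PD^{-1/2}$, and $\tilde K=D^{1/2}KD^{-1/2}$. Then $\tilde K(x,y)=\sqrt{q_xq_y}\,g(x,y)$ and
$$(I-\tilde P)\tilde K=\tilde K(I-\tilde P)=\tilde P.$$
For $x=D^{1/2}f$, Jensen's inequality and the identity $qP=q-\nu$ give $\|\tilde Px\|^2\le\|x\|^2-\sum_u\nu_uf(u)^2$. Hence $\tilde P$ is a contraction, and
$$x^\top(I-\tilde P)x\ge\tfrac12\big(\|x\|^2-\|\tilde Px\|^2\big)\ge\tfrac12\sum_u\nu_uf(u)^2. \tag{3}$$

Define
$$\mathcal E=\operatorname{tr}(\tilde P^\top\tilde K)=\sum_{y,z}q_yP(y,z)\,g(y,z),\qquad F=\|\tilde P\|_{\mathrm F}^2=\sum_{u,v}\frac{q_uP(u,v)^2}{q_v}.$$
By (b), $F\le2M'/\alpha$. We also have
$$\mathcal E=\operatorname{tr}\big(\tilde K^\top(I-\tilde P)\tilde K\big)=\operatorname{tr}\big(\tilde K(I-\tilde P)\tilde K^\top\big).$$
Applying (3) to the columns and then to the rows of $\tilde K$ shows that $\sum_u\nu_uQ^\pm(u)\le2\mathcal E$. Together with (2), this yields
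$$\Lambda\le4\mathcal E+S. \tag{4}$$

Since $\nu K=q-\nu$, the Cauchy–Schwarz inequality gives
$$2\mathcal E\ge\sum_u\nu_uQ^+(u)\ge\frac12\sum_y\frac{(q_y-\nu_y)^2}{q_y}\ge\frac12\Big(\sum_yq_y-4\Big).$$
Thus $\sum_yq_y\le4\mathcal E+4$. As $q\ge\nu_0G$, it suffices to prove that $\mathcal E\le(16M'+4)/\alpha$.

To relate $\mathcal E$ to $S$, use $\operatorname{tr}\tilde P\ge0$ to write
$$S\ge\operatorname{tr}(\tilde P\tilde K)=\operatorname{tr}(\tilde P\tilde P^\top\tilde K)+\operatorname{tr}\big(\tilde P(I-\tilde P^\top)\tilde K\big).$$
The first term equals $\operatorname{tr}(\tilde P^\top\tilde K\tilde P)=\operatorname{tr}(\tilde P^\top(\tilde K-\tilde P))=\mathcal E-F$. Because $\tilde P^\top$ is a contraction, $\|(I-\tilde P^\top)x\|^2\le2x^\top(I-\tilde P)x$ for all $x$. The second term therefore has absolute value at most $\sqrt{2F\mathcal E}\le\mathcal E/2+F$. We obtain
$$S\ge\mathcal E/2-2F. \tag{5}$$

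Suppose, for a contradiction, that $\mathcal E>(16M'+4)/\alpha$. Then $\mathcal E\ge8F$ and $\mathcal E\ge4/\alpha$, so (4) and (5) give
$$\mathcal E\le4S,\qquad1/\alpha\le S,\qquad\Lambda\le17S. \tag{6}$$

**Step 3: A cubic estimate.** We claim that
$$\sum_{y,z}q_yq_z\,g(y,z)^3\le608S^2. \tag{7}$$
Fix $y$, and let $f=g(y,\cdot)$ and $f^*=\max_tf(X_t)$. By (a), $K(y,u)\le G(u,u)\le2$. Hence, for every $u$,
$$(Gf)(u)=f(u)+\sum_zq_z\,g(u,z)g(y,z)\le\frac2\alpha+\sqrt{Q^+(u)Q^+(y)}\le19S.$$
The strong Markov property at the first visit to $\{f>r\}$ now gives
$$\sum_{z:f(z)>r}q_zf(z)\le19S\,\mathbb P_\nu(f^*>r).$$
Multiplying by $2r$ and integrating over $r>0$, we find
$$\sum_zq_zf(z)^3\le19S\,\mathbb E_\nu(f^*)^2. \tag{8}$$

Let $P^*(z,u)=q_uP(u,z)/q_z$. This matrix is substochastic, with death probability $\nu_z/q_z$ at $z$. Under $\mathbb P_\nu$, the trajectory read backwards is a $P^*$-chain $(Y_t)$. Indeed,
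$$\nu_{x_0}\prod_{i<r}P(x_i,x_{i+1})=q_{x_r}\Big(\prod_{i<r}P^*(x_{i+1},x_i)\Big)\frac{\nu_{x_0}}{q_{x_0}}.$$
Put $a(z)=P(y,z)/q_z$. The identity $K=P+KP$ says that $f=a+P^*f$, so
$$f(Y_t)=\mathbb E\Big[\sum_{j\ge t}a(Y_j)\,\Big|\,Y_0,\dots,Y_t\Big].$$
In particular, $f(Y_t)$ is dominated by the Doob martingale of $\sum_ja(Y_j)$. Doob's $L^2$ inequality gives
$$\mathbb E_\nu(f^*)^2\le4\,\mathbb E_\nu\Big(\sum_ja(Y_j)\Big)^2\le8\,\mathbb E_\nu\sum_ta(Y_t)f(Y_t)=8\sum_zP(y,z)\,g(y,z).$$
Insert this into (8), multiply by $q_y$, and sum over $y$. The result is at most $152S\mathcal E\le608S^2$, which proves (7).

**Step 4: The second moment.** Let $N_y$ be the number of visits to $y$, and set
$$Z=\sum_y\frac1{q_y}\binom{N_y}2.$$
Since $\mathbb E_\nu\binom{N_y}j=q_yK(y,y)^{j-1}$, we have $\mathbb E_\nu Z=S$.

For the diagonal terms of $Z^2$, use $\binom N2^2=\binom N2+6\binom N3+6\binom N4$ and $K(y,y)\le1$. Their expectation is at most $13S/\alpha\le13S^2$.

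An off-diagonal term involves two visits to $y$ and two visits to some $z\ne y$. At the cost of a factor of 2, assume that $y$ is visited first. The possible orders are $yyzz$, $yzzy$, and $yzyz$. Their respective contributions are at most
$$\begin{aligned}
\sum_{y,z}q_yq_z\,g(y,y)\,g(y,z)\,g(z,z)&\le S\max_yh(y)\le S\Lambda,\\
\sum_{y,z}q_yq_z\,g(y,z)\,g(z,z)\,g(z,y)&\le S\max_z\frac{Q^+(z)+Q^-(z)}2\le\frac{S\Lambda}2,\\
\sum_{y,z}q_yq_z\,g(y,z)^2g(z,y)&\le\sum_{y,z}q_yq_z\,g(y,z)^3\le608S^2.
\end{aligned}$$
The last line uses $s^2t\le(2s^3+t^3)/3$ and (7). By (6), $\mathbb E_\nu Z^2\le1280S^2$.

Assumption (a) gives $\mathbb P_\nu(Z>0)\le2\eta$. Therefore
$$S^2=(\mathbb E_\nu Z)^2\le\mathbb P_\nu(Z>0)\,\mathbb E_\nu Z^2\le2560\,\eta S^2.$$
This is impossible, since $S>0$ and $2560\eta<1$. ∎

### A.2 Reduction to Lemma 1

Let $P$ be as in Theorem 1. We may assume that $T\ge128/\eta$. Set $\kappa=16/(\eta T)\le1/8$.

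**Step 1: Making repetitions rare.** Let $\xi$ be an independent time with $\mathbb P(\xi>t)=(1-\kappa)^t$ for $t\ge0$, and put
$$r(u)=\mathbb P_u(\tau<\xi)=\mathbb E_u(1-\kappa)^\tau.$$
Choose $s$ with $\mathbb E_s\tau=T$. Define a probability vector by $\pi_u=\mathbb P_s(u\in\{X_0,\dots,X_{\tau-1}\})/T$.

If $t<\tau$, the trajectory started at time $t$ neither dies nor repeats a state in fewer than $\tau-t$ steps. The Markov property therefore gives
$$\mathbb P_\pi(\tau<\xi)=\frac1T\,\mathbb E_s\sum_{t<\tau}r(X_t)\le\frac1T\,\mathbb E_s\sum_{t<\tau}(1-\kappa)^{\tau-t}\le\frac1{\kappa T}=\frac\eta{16}.$$

Let $V_1=\{u:r(u)\le\eta\}$. Let $P_1$ be the restriction of $(1-\kappa)P$ to $V_1$, and let $G_1=(I-P_1)^{-1}$. The $P_1$-chain is the original chain, killed at time $\xi$ or upon leaving $V_1$. From any state of $V_1$, it repeats a state with probability at most $\eta$. Splitting at the first repetition gives $\max G_1\chi\le M+\eta\max G_1\chi$, so
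$$G_1\chi\le2M. \tag{9}$$

Start the original chain from $\pi$. Given that it occupies a state outside $V_1$ before time $\xi$, the event $\{\tau<\xi\}$ has probability at least $\eta$. This follows from the strong Markov property and the memorylessness of $\xi$. Such a visit therefore has probability at most $1/16$. Including the event $\{\tau<\xi\}$ itself, we see that the $P_1$-chain lives exactly until $\xi$, except on an event of probability at most $1/8$.

Let $\omega=\pi|_{V_1}G_1$, and let $\ell=\sum_u\omega_u$ be the expected lifetime. Since $\mathbb E\xi=1/\kappa$ and $\mathbb E\xi^2\le2/\kappa^2$, the Cauchy–Schwarz inequality yields
$$\ell\ge\frac1\kappa-\sqrt{\frac18\cdot\frac2{\kappa^2}}=\frac{\eta T}{32}\ge4. \tag{10}$$

**Step 2: Removing rarely visited states.** Put $\alpha=\ell/(4n)$. Choose $W,H\subseteq V_1$ to maximize
$$\sum_{u\in W,\,v\in H}\omega_uP_1(u,v)-\frac14\sum_{u\in W}\omega_u-\alpha|H|.$$
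We may assume that $\omega>0$ on $W$. The choice $W=H=V_1$ has value at least $(\ell-1)-\ell/4-\ell/4\ge\ell/4$. Deleting one element from an optimal $W$ or $H$ cannot increase the value. Hence
$$P_1(u,H)\ge\frac14\quad(u\in W),\qquad\sum_{u\in W}\omega_uP_1(u,v)\ge\alpha\quad(v\in H). \tag{11}$$

Call a step of the $P_1$-chain *marked* if it goes from $W$ to $H$. The successive endpoints of marked steps form a Markov chain on $H$. Let $P_2$ be its transition matrix and $G_2$ its Green matrix, which is finite. We check the hypotheses of Lemma 1 for $P_2$.

Its trajectories are subsequences of $P_1$-trajectories, so (a) holds.

Let $\nu_0$ be the subprobability law of the first marked endpoint, starting from $\pi|_{V_1}$. Then $(\nu_0G_2)_v=\sum_{u\in W}\omega_uP_1(u,v)$. By (11), hypothesis (c) holds. These entries sum to at least $\ell/4$.

Finally, let $\beta(v,u)$ be the probability that the first marked step from $v$ starts at $u$. Then
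$$P_2(v,\cdot)=\sum_{u\in W}\beta(v,u)\,\frac{P_1(u,\cdot)|_H}{P_1(u,H)}.$$
By convexity,
$$\chi_2(v):=\sum_{v'}P_2(v,v')^2\le\sum_{u\in W}\beta(v,u)\,\frac{\chi(u)}{P_1(u,H)^2}.$$
The expected number of marked steps starting at $u$ is $(G_2\beta)(v,u)=G_1(v,u)P_1(u,H)$. Thus (9) and (11) give $G_2\chi_2\le4G_1\chi\le8M$, and (b) holds with $M'=8M$.

Lemma 1 now yields
$$\frac\ell4\le4+(512M+16)\frac{4n}\ell.$$
Hence $\ell\le C\sqrt{n(1+M)}$, and (10) completes the proof of Theorem 1. ∎

### A.3 Proof of Corollary 1

If the entries are at most $p$, then $\chi\le p$ and $M\le pT$. So $T^2\le Cn(1+pT)$, which gives the first bound.

If $P$ is symmetric, then $\chi(u)=\mathbb P_u(X_2=u)$. At most two times $t<\tau$ satisfy $X_{t+2}=X_t$, so $M\le2$.

The influence bound follows from (1), since row sums at most $\lambda$ also imply $T\le1/(1-\lambda)$. ∎

## Appendix B: Proofs of Proposition 1 and Theorems 2 and 3

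We use reverse reachable sets, as in Borgs et al. [4]. A uniformly random $k$-set $A_{\rm rand}$ misses a fixed set $R$ with probability at most $e^{-k|R|/n}$. Consequently,
$$\mathbb P(A_{\rm rand}\cap R\ne\emptyset)\ge\frac12\min\Big\{1,\frac{k|R|}n\Big\},\qquad\mathbb E\,\mathcal I(A_{\rm rand})\ge\frac12\sum_v\mathbb E\min\Big\{1,\frac{k|R_v|}n\Big\}. \tag{12}$$

### B.1 Proof of Proposition 1

(i) By subadditivity, it suffices to consider one seed. Call a vertex *open* if its trigger set is nonempty. Apart from the seed, only open vertices can be infected. The clique has at most one open vertex in expectation.

In the layered network, each layer has at most one open vertex in expectation. It contains some open vertex with probability at most $1-(1-1/w)^w\le3/4$. Layers are independent, so the influence is at most $1+\sum_{j\ge0}(3/4)^j=5$.

(ii) We show that at least $N/4$ vertices satisfy
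$$\mathbb P\big(|R_v|\ge\psi_\lambda(N)/36\big)\ge1/2.$$
The claim then follows from (12), applied on $N$ vertices.

For the clique, let $j=\lceil\frac14\min\{1/(1-\lambda),\sqrt N\}\rceil$. Since $pN\le8\sqrt N$, we have $j\ge\psi_\lambda(N)/36$. Following triggers backwards from any $v$ gives
$$\mathbb P(|R_v|\ge j)=\prod_{i=1}^{j-1}\lambda\Big(1-\frac iN\Big)\ge1-(j-1)(1-\lambda)-\frac{(j-1)^2}N\ge\frac12.$$

For the layered network, $w\le2/p$ and $pN>8\sqrt N$. The number $d$ of layers therefore satisfies $d\ge N/(2w)\ge pN/4$. Let $j=\lceil\frac12\min\{1/(1-\lambda),d\}\rceil$, so that $j\ge\psi_\lambda(N)/16$. Layers $j,\dots,d$ contain at least $dw/2\ge N/4$ vertices. Each of these has $|R_v|\ge j$ with probability $\lambda^{j-1}\ge1/2$. ∎

### B.2 Proof of Theorem 2

Apply Proposition 1 with $N=n$. It gives one matrix $B$ and one $k$-set $A$ for which any marginal bounds must satisfy $L(B,A)\le5k$ and $U(B,A)\ge k\Gamma/576$. The second assertion follows from Corollary 1. ∎

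### B.3 Proof of Theorem 3

(i) Since the row sums are at most 1, the sequence $(a_j)$ is nonincreasing. Thus $a_{m+1}\le LB_m(A)/(m+1)$. Splitting longer paths after $m+1$ edges gives
$$\mathcal I(A)-LB_m(A)=\sum_{j>m}a_j\le a_{m+1}T\le\frac{C\psi_\lambda(n)}{m+1}\,LB_m(A).$$
Conversely, Proposition 1 provides a single seed with influence at least $c\psi_\lambda(n)$, whereas $LB_m\le m+1$ for every single seed. The ratio is also always at least 1.

(ii) The matrix $P=B^\top$ is substochastic, with entries at most $p$. By Corollary 1 and Markov's inequality, $\mathbb P_v(\tau>m_0)\le1/2$ for every $v$, provided the constant in $m_0$ is large enough. The Markov property then gives $\mathbb P_v(\tau>jm_0)\le2^{-j}$.

The sum $\sum_{j>m}a_j$ equals the sum over $v$ of the probability that this chain, started at $v$, first reaches $A$ after time $m$ and before time $\tau$. It is therefore at most $\sum_v\mathbb P_v(\tau>m+1)$. ∎

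## Appendix C: Proof of Theorem 4

### C.1 Lower bound

Every ratio is at least 1, so assume that $\Delta\ge2$. Put
$$\lambda'=1-1/\Delta\le\lambda,\qquad m=\lfloor\Delta/2\rfloor\ge\Delta/4,\qquad N=\lfloor n/m\rfloor\ge n/\Delta.$$
The bounds $\Delta\le pn$ and $\Delta^2\le n/k$ give $N\ge1/p$ and $N\ge k\Delta$. Also, either $\Delta\le2n^{1/3}$ or $\Delta\le2\sqrt{pn}$. In both cases $\sqrt N+pN\ge\Delta/4$, so $\psi_{\lambda'}(N)\ge\Delta/4$.

Let $B$ consist of $m$ disjoint copies of the network in Proposition 1 with parameters $(N,\lambda',p)$, padded with isolated vertices. Given $B$, any marginal algorithm places at most $k/m$ seeds in expectation in some copy. Use the linear threshold model on that copy and the all-or-nothing model on the others. This choice does not change $B$, so it does not change the law of the algorithm's output $A$.

By (1), each seed in the chosen copy has influence at most $1/(1-\lambda')=\Delta$. Every other seed has influence at most 5. Hence
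$$\mathbb E\,\mathcal I(A)\le5k+\frac km\Delta\le9k.$$
Proposition 1(ii) gives $\mathrm{OPT}\ge k\Delta/2304$, so the ratio is at least $c\Delta$. ∎

### C.2 Upper bound

Let $A^*$ be an optimal $k$-set. Write $\mathrm{OPT}=k\theta$ and $J=\mathbb E\,\mathcal I(A_{\rm rand})$. Since $J\ge k$, inequality (1) gives
$$\mathrm{OPT}/J\le\theta\le1/(1-\lambda).$$
We treat the other three terms of $\Delta$ in turn.

**The term $\sqrt{n/k}$.** Let $d=\lfloor\theta/2\rfloor$. Paths of any given length from $A^*$ have total weight at most $k$. So the expected number of vertices at live distance less than $d$ from $A^*$ is at most $kd\le\mathrm{OPT}/2$. Every other infected vertex has $|R_v|\ge d+1\ge\theta/2$.

Since $k\theta\le n$, inequality (12) gives $J\ge\mathrm{OPT}\cdot k\theta/(8n)$. Therefore
$$\mathrm{OPT}/J\le\min\{\theta,\ 8n/(k\theta)\}\le\sqrt{8n/k}. \tag{13}$$

**The term $pn$.** Fix $v\notin A^*$. Explore $R_v$ by revealing the trigger sets of discovered vertices one at a time, stopping when a set meets $A^*$. Each newly revealed set meets $A^*$ with conditional probability at most $kp$, and an $i$-th set is revealed only if $|R_v|\ge i$.

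Success at some step $i\le1/(kp)$ thus has probability at most $\mathbb E\min\{1,kp|R_v|\}$. Later success requires $|R_v|>1/(kp)$, so it obeys the same bound. Using $pn\ge1$ and (12), we obtain
$$\mathrm{OPT}\le k+2pn\sum_v\mathbb E\min\{1,k|R_v|/n\}\le5pn\,J.$$

**The term $\Delta_1=n^{1/3}+\sqrt{pn}$.** If $k\ge\Delta_1$, then $\sqrt{n/k}\le\Delta_1$ and (13) suffices. If $\theta\le\Delta_1$, the bound $\mathrm{OPT}/J\le\theta$ suffices. Assume therefore that $k<\Delta_1<\theta$.

Let $\theta_1=\max_v\mathcal I(\{v\})$, attained at $s$. Subadditivity gives $\theta_1\ge\theta$. Define
$$W=\{v:\mathcal I(\{v\})\ge\theta_1/2\}.$$
We show that $W$ is large. Each vertex infected by $s$ is the endpoint of a live path that either stays in $W$ or has a first vertex $x$ outside $W$.

By Corollary 1, applied to the principal submatrix on $W$, paths of the first kind have total weight at most $C(\sqrt{|W|}+p|W|)$.

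For the second kind, consider the initial segment $\gamma$ from $s$ to $x$. These segments have total weight at most 1, because they describe disjoint events for the $B$-chain. Whether $\gamma$ is live depends only on the trigger sets of its own vertices. Continuations from $x$ that avoid the rest of $\gamma$ depend only on other trigger sets. They reach at most $\mathcal I(\{x\})<\theta_1/2$ vertices in expectation, counting $x$.

Combining the two cases gives
$$\theta_1\le C\big(\sqrt{|W|}+p|W|\big)+\theta_1/2,\qquad\text{so}\qquad|W|\ge c\min\{\theta_1^2,\ \theta_1/p\}.$$
Whenever $A_{\rm rand}$ meets $W$, its influence is at least $\theta_1/2$. By (12), $J\ge\frac{\theta_1}4\min\{1,k|W|/n\}$. Since $\mathrm{OPT}\le k\theta_1$ and $k<\Delta_1<\theta_1$, we conclude that
$$\frac{\mathrm{OPT}}J\le4\max\Big\{k,\frac n{|W|}\Big\}\le C\max\Big\{k,\ \frac n{\theta_1^2},\ \frac{pn}{\theta_1}\Big\}\le C\Delta_1.\qquad∎$$
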